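# The Price of Coordinate Range in Locality Sensitive Hashing For Soft Set Containment Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft set containment search compares a query and a document through the *hinge distance* between their embeddings. FourierHashNet, an asymmetric locality sensitive hash (ALSH) for this distance, assumes that each of the $K$ coordinates has range at most $T$. We ask how the quality of the best possible hash depends on $T$. For exact containment on $\{0,\dots,T\}^K$, any hash that lowers the collision probability of irrelevant documents by a factor $1-\epsilon$ has $p_1\le(c\ln T)^{-\epsilon K}$. Running range tree comparisons on $\epsilon K$ random coordinates matches this bound up to the constant $c$. For near and far radii $r<R$ in high dimension, with $p_1$ not exponentially small, the optimal exponent satisfies
$$1-\rho\;\sim\;\frac{1-r/R}{K\,\big(\ln\ln(T/R)+O(1)\big)}.$$
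In contrast, the best one-bit hash has $1-\rho=\Theta(1/(K\ln(T/R)))$ for $r\le R/2$. Thus no feature map, Fourier or otherwise, makes random hyperplane hashing optimal. The main tool is a frequency domain inequality that bounds the selectivity of a hash by the information its buckets reveal, with no loss in the leading constant.

## 1 Introduction

Suppose a query set and a document set are encoded as vectors $q,x\in\mathbb R^K$, so that containment corresponds to coordinatewise dominance $q\le x$ [17]. Violations are scored by the **hinge distance**
$$d(q,x)=\textstyle\sum_{k}[q_k-x_k]_+ .\tag{1}$$
Roy, Agarwal, Chakrabarti, Dasgupta and De [1] designed an ALSH for (1). Since the Fourier transform of $[t]_+$ is singular, they assume $|q_k-x_k|\le T$ and truncate the resulting similarity. They then apply random hyperplanes to sampled Fourier features. The cosine between these features is roughly $(KT-d(q,x))/(KI)$, for a normalizer $I$ of order at least $T$. A distance gap $R$ therefore moves the cosine by only $O(R/(KT))$.

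**Our goal** The bound $T$ enters that construction as an analytic convenience. We want to know how much of its cost belongs to the construction, how much to sign-bit hashing, and how much to hinge distance itself.

**Prior work and its limitations** Neyshabur and Srebro [2] used large triangular matrices to rule out ALSH for unbounded inner products. Ahle, Pagh, Razenshteyn and Silvestri [3] quantified this obstruction. In our setting their result gives $p_1-p_2=O(1/\log T)$, which does not improve with $K$. For $T=1$, dominance is set disjointness, and Braverman and Moitra [5] and Göös and Watson [4] proved communication bounds of order $\epsilon K$ for relative advantage $\epsilon$. These do not improve with $T$. Braverman and Weinstein [6] showed that one comparison has information complexity $\Omega(\log\log T)$ at constant error. Their bound loses a constant factor and degrades quadratically at small advantage, so it does not determine the hashing exponent.

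### 1.1 Our contributions

**Optimal hashing for exact containment** We show that the optimal $1/p_1$, which governs the number of hash tables, is $(\Theta(\log T))^{\epsilon K}$ whenever $\epsilon K$ is an integer (Theorem 3.3). The lower bound holds for all $K$ and $\epsilon$, with any number of buckets.

**The optimal exponent for hinge distance** We determine $K(1-\rho)$ up to a constant factor for all fixed $r,R,T$. As $T/R$ grows, we also determine its leading constant (Theorem 3.4).

**A barrier for sign bits** One-bit hashes pay $\ln T$ where the optimum pays $\ln\ln T$ (Theorem 3.5).

**An information inequality** Proposition 3.2 turns Fourier estimates for one coordinate into bounds for arbitrary hashes of many coordinates. It applies to any shift invariant test on a finite abelian group.

## 2 Preliminaries

**Notation** We write $\iota=\sqrt{-1}$, and $c,C$ for positive absolute constants. A pair $(q,x)$ is *contained* if $q\le x$. Let $\kappa$ be a distribution on a finite abelian group $\Gamma$. Its Fourier coefficient at a character $\omega$ is $\hat\kappa(\omega)=\mathbb E_{t\sim\kappa}\,\omega(t)$. The symbol $\mathbb E_\kappa$ averages over pairs $(u,v)$ with $u$ uniform and $v-u\sim\kappa$ independently. Norms of functions on $\Gamma$ use the uniform probability measure.

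### 2.1 Locality sensitive hashing

**Definition 2.1** (ALSH). A random pair of maps $(g,h)$ is an $(r,R,p_1,p_2)$-ALSH on a domain if all $q,x$ in that domain satisfy:

- if $d(q,x)\le r$, then $\Pr[g(q)=h(x)]\ge p_1$;
- if $d(q,x)\ge R$, then $\Pr[g(q)=h(x)]\le p_2$.

It is *one-bit* if $g,h$ take values in $\{\pm1\}$. For $0<p_2<p_1<1$, its exponent is $\rho=\ln p_1/\ln p_2$.

The maps $g,h$ may be arbitrarily dependent. Concatenating independent copies of the pair leaves $\rho$ unchanged.

### 2.2 Problem statement

For exact containment, we seek the largest $p_1$ compatible with $p_2=(1-\epsilon)p_1$. For approximate search, we fix $T>0$ and $0\le r<R$, and study
$$\gamma(r,R,T)=\sup\ \limsup_{K\to\infty}K(1-\rho).\tag{2}$$
The supremum is over sequences of $(r,R,p_1,p_2)$-ALSHs on $[0,T]^K$ with $p_1=e^{-o(K)}$. Restricting it to one-bit hashes defines $\gamma_{\rm bit}$.

**Why exclude tiny probabilities?** For $r=0$, testing every coordinate gives $p_2=0$ with an exponentially small $p_1$, and $\rho$ no longer measures cost. O'Donnell, Wu and Zhou [7] make the analogous restriction for Hamming distance. Theorem 3.3 does not need it.

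## 3 Optimal ALSH for hinge distance search

**Overview of our approach** We first give a hash assembled from classical parts. For the lower bounds, we draw each difference $x_k-q_k$ at a random one of $\Theta(\log T)$ scales. Reversing its sign breaks containment, yet changes each Fourier coefficient by only $O(1/\log T)$. We show that noticing this change costs $\ln\ln T-O(1)$ nats per coordinate, out of a total budget of $\ln(1/p_1)$.

### 3.1 Design of a dyadic hash

Fix a width $w>0$ and let $\ell=\lceil\log_2(T/w+2)\rceil$. Draw $\theta\in[0,1)$ and $j\in\{1,\dots,\ell\}$ uniformly. For scalars $q,x\in[0,T]$, write $a=\lfloor q/w+\theta\rfloor$ and $b=\lfloor x/w+\theta\rfloor+1$ as $\ell$-bit strings, most significant bit first.

- If bit $j$ of $a$ is 0, then $g(q)$ is the first $j-1$ bits of $a$.
- If bit $j$ of $b$ is 1, then $h(x)$ is the first $j-1$ bits of $b$.
- Otherwise, the map outputs a symbol that the other map never uses.

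**Proposition 3.1.** (Proven in Appendix C.1) This hash has collision probability $\frac1\ell\big(1-\min\{1,[q-x]_+/w\}\big)$.

### 3.2 An information inequality in the frequency domain

Let $(g,h)$ be a random hash pair on $\Gamma^n$, with collision probability $p>0$ under $\mathbb E_{\kappa^{\otimes n}}$. Let $p'$ be the collision probability when one uniformly random coordinate of $v-u$ is drawn from $\kappa'$ instead. Define the relative drop $D(\kappa')=1-p'/p$.

**Proposition 3.2.** (Proven in Appendix C.2) There are an absolute constant $A\ge1$ and a real random variable $Y$, depending only on the hash and $\kappa$, such that
$$\mathbb EY\le\frac{\ln(1/p)}n,\qquad \mathcal E:=\mathbb E\min\{Y,1\}\ge0,$$
and the following holds. If $\sigma,\beta\ge0$ and $|\hat\kappa-\hat\kappa'|\le\sigma(1-|\hat\kappa|)+\beta$ at every character, then
$$D(\kappa')\le\Pr[Y>\tau]+Ae^\tau(\sigma\mathcal E+\beta)\quad\text{for all real }\tau.\tag{3}$$

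We use (3) by integrating over $\tau$, together with the identity
$$\textstyle\int_1^\infty\Pr[Y>\tau]\,d\tau+\mathcal E=\mathbb EY.\tag{4}$$
The tail term and the $\sigma$ term of (3) draw on disjoint parts of $\mathbb EY$. This is why no constant factor is lost.

### 3.3 Optimality of the dyadic hash

**Theorem 3.3.** (Proven in Appendix C.3) Let $T\ge2$ and $K\ge1$ be integers, and let $\epsilon\in[0,1]$. Every $(0,1,p_1,(1-\epsilon)p_1)$-ALSH on $\{0,\dots,T\}^K$ satisfies
$$p_1\le(c\ln T)^{-\epsilon K}.$$
If $\epsilon K$ is an integer, there is such an ALSH with $p_1=\lceil\log_2(T+2)\rceil^{-\epsilon K}$.

**Theorem 3.4.** (Proven in Appendix C.4) For all $T>0$ and $0\le r<R$,
$$\gamma(r,R,T)=\Theta\!\left(\frac{1-r/R}{\ln(1+\ln(1+T/R))}\right).$$
Once $T/R$ exceeds an absolute constant,
$$\gamma(r,R,T)=\frac{1-r/R}{\ln\ln(T/R)+O(1)}.$$
All implied constants are absolute.

### 3.4 Limitations of sign bits

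**Theorem 3.5.** (Proven in Appendix C.5) If the hash in Theorem 3.3 is one-bit and $T$ exceeds an absolute constant, then
$$\ln(1/p_1)\ge cK\min\{1,\epsilon\ln T\}.$$
For $r\le R/2$ and large $T/R$, we have $\gamma_{\rm bit}(r,R,T)=\Theta(1/\ln(T/R))$.

The guarantee in [1, Theorem 3.2] concerns a one-bit hash. Changing its similarity function, frequency distribution or hyperplanes therefore cannot yield the optimal exponent.

## 4 Consequences

**Number of tables** Constant recall with independent tables needs $\Omega(1/p_1)$ of them, where $p_1$ is the least collision probability of a contained pair. Merely achieving $p_2\le p_1/2$ thus needs $\Omega((c\ln T)^{K/2})$ tables. The same holds for box containment, which includes dominance through the boxes $\prod_k[0,q_k]$.

**Communication complexity** Suppose a $b$-bit public-coin protocol accepts contained pairs with probability at least $\alpha$, and other pairs with probability at most $(1-\epsilon)\alpha$. Guess a transcript uniformly. Send an input to a common bucket if the transcript is accepting and consistent with that input, and to an unshared bucket otherwise. This gives an ALSH with $p_1=\alpha2^{-b}$. Hence
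$$b\ge\epsilon K\big(\log_2\log_2T-O(1)\big)-\log_2(1/\alpha).$$

## 5 Conclusion

In the hashing exponent for hinge distance, the coordinate range costs a factor $\ln T$ for sign bits and $\ln\ln T$ for general hashes. Sampling coordinates and comparing them dyadically attains the latter, including its leading constant. Finding the leading constant when $R$ is comparable to $T$ remains open.

# Appendix

## A Limitations of our work

**(1)** Our lower bounds concern guarantees for all pairs in the domain. They do not constrain a hash that only needs to work on one corpus or workload, such as the trained version of FourierHashNet. We report no experiments.

**(2)** When $\epsilon K$ is not an integer, rounding it up costs the construction in Theorem 3.3 up to one more factor of $O(\log T)$. For $K=1$ and constant $\epsilon<1$, the bound of [3] is stronger than ours.

**(3)** In Theorem 3.4, the parameters $r,R,T$ stay fixed as $K$ grows. Theorem 3.3 is uniform in all parameters.

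## B Further discussion on related work

**Constructions** The prefix comparison in Section 3.1 is the decomposition behind range trees [9] and the encoding of Lin and Tzeng [10]. Randomly shifted rounding is standard [11]. Our contribution is the proof that their combination is optimal. Ahle and Knudsen [8] study hashing for sets of prescribed sizes, where the coordinates are Boolean.

**Lower bound techniques** Truncating likelihood ratios before applying a discrepancy bound is the idea of [6]. We truncate smoothly and expand the cutoff in a Fourier integral, which lets us charge the error to the information itself. The conditioning in our chain rule follows [12]. The hard distribution is a dyadic form of the Hilbert kernel used for triangular truncation [13]. Passing from rectangles to a univariate polynomial, as in Lemma C.3, is in the spirit of [14].

## C Proofs of the technical results

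Each lower bound uses only finitely many inputs for a given $K$. We may therefore assume finitely many buckets and hash pairs.

### C.1 Proof of Proposition 3.1 and of the constructions

A collision occurs exactly when $a<b$ and $j$ is the first bit where they differ. Moreover, $a<b$ means $\lfloor q/w+\theta\rfloor\le\lfloor x/w+\theta\rfloor$. This has probability $1-\min\{1,[q-x]_+/w\}$. ∎

**For Theorem 3.3** Take $w=1$, and concatenate independent copies on $\epsilon K$ distinct random coordinates. Contained pairs collide with probability $\ell^{-\epsilon K}$. A given violated coordinate is selected with probability $\epsilon$, and then prevents a collision.

**For Theorem 3.4** Take $w=\min\{R,T\}$ and one random coordinate. If $d(q,x)\ge R$, then $\sum_k\min\{w,[q_k-x_k]_+\}\ge R$. So we may take
$$p_1=\frac1\ell\Big(1-\frac r{Kw}\Big),\qquad p_2=\frac1\ell\Big(1-\frac R{Kw}\Big).$$
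This gives $\gamma\ge(R-r)/(w\ln\ell)$, which proves both lower estimates on $\gamma$.

**For Theorem 3.5** Give each bucket of the last hash an independent random sign. The collision bounds become $(1+p_1)/2$ and $(1+p_2)/2$. Hence $\gamma_{\rm bit}\ge c/\ell$ for $2r\le R\le T$.

### C.2 Proof of Proposition 3.2

Under the hypothesis on $\kappa'$, Fourier expansion and Cauchy–Schwarz give, for all $F_1,F_2:\Gamma\to\mathbb C$,
$$\big|(\mathbb E_\kappa-\mathbb E_{\kappa'})F_1(u)F_2(v)\big|\le(\sigma+\beta)\|F_1\|_2\|F_2\|_2-\sigma\big|\mathbb E_\kappa F_1(u)F_2(v)\big|.\tag{5}$$

**Smooth truncation** Given $f_1,f_2:\Gamma\to[0,\infty)$, define
$$\bar f_1(v)=\mathbb E_{t\sim\kappa}f_1(v-t),\qquad \bar f_2(u)=\mathbb E_{t\sim\kappa}f_2(u+t),$$
$$F_1=\sqrt{f_1\bar f_2},\qquad F_2=\sqrt{f_2\bar f_1},\qquad y_1=\tfrac12\ln(f_1/\bar f_2),\qquad y_2=\tfrac12\ln(f_2/\bar f_1).$$
Set $y_i=0$ where $F_i=0$. Write $y=y_1(u)+y_2(v)$, and abbreviate $f_1(u)f_2(v)$ to $f_1f_2$. Note that $\|F_1\|_2^2=\|F_2\|_2^2=\mathbb E_\kappa f_1f_2$.

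Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Since $e^z\chi(z)$ is a Schwartz function, it equals $\int\psi(\xi)e^{\iota\xi z}d\xi$ for a Schwartz function $\psi$. Put $A=6\int(2+\xi^2)|\psi(\xi)|\,d\xi\ge1$, and
$$\Pi_\tau=F_1F_2\,e^y\chi(y-\tau)=e^\tau\!\int\psi(\xi)e^{-\iota\xi\tau}\,\big(F_1e^{\iota\xi y_1}\big)(u)\,\big(F_2e^{\iota\xi y_2}\big)(v)\,d\xi.\tag{6}$$
Then $0\le\Pi_\tau\le f_1f_2$ everywhere. We have $\Pi_\tau=f_1f_2$ whenever $\kappa(v-u)>0$ and $y\le\tau$.

**Lemma C.1.** The quantity $e_0=\mathbb E_\kappa[f_1f_2\min\{y,1\}]$ is nonnegative, and
$$(\mathbb E_\kappa-\mathbb E_{\kappa'})f_1f_2\le\mathbb E_\kappa[f_1f_2\mathbf 1_{y>\tau}]+Ae^\tau\big(\sigma e_0+\beta\,\mathbb E_\kappa f_1f_2\big).$$

**Proof** The case $\mathbb E_\kappa f_1f_2=0$ is immediate. Otherwise, rescale so that $\mathbb E_\kappa f_1f_2=1$. Let $\nu$ be the law of $(u,v)$ reweighted by $f_1f_2$. By Cauchy–Schwarz, $\mathbb E_\nu e^{-y}=\mathbb E_\kappa F_1F_2\le1$.

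For every real $y$,
$$\min\{y,1\}\ge1-e^{-y}+\tfrac16e^{-y}\min\{1,y^2\}.$$
Indeed, $e^y(\min\{y,1\}-1+e^{-y})$ equals 1 for $y\ge1$. For $y\le1$ it equals $\int_0^yse^sds\ge\min\{1,y^2\}/(2e)$. It follows that $e_0\ge0$. Since $1-\cos\xi y\le(2+\xi^2)\min\{1,y^2\}$, it also follows that
$$1-\mathbb E_\nu[e^{-y}\cos\xi y]=(1-\mathbb E_\nu e^{-y})+\mathbb E_\nu[e^{-y}(1-\cos\xi y)]\le6(2+\xi^2)e_0.$$

Apply (5) to the unit vectors $F_1e^{\iota\xi y_1}$ and $F_2e^{\iota\xi y_2}$. Its right side is at most $6(2+\xi^2)\sigma e_0+\beta$. Integrating as in (6) gives
$$|(\mathbb E_\kappa-\mathbb E_{\kappa'})\Pi_\tau|\le Ae^\tau(\sigma e_0+\beta).$$
The remainder $f_1f_2-\Pi_\tau$ is nonnegative, and its $\mathbb E_\kappa$-mean is at most $\nu(y>\tau)$. ∎

**From one coordinate to many** Under the base law, for $0\le i\le n$ and a bucket $b$, set
$$G_i=\Pr[g(u)=b\mid g,h,v_{\le i},u_{>i}],\qquad H_i=\Pr[h(v)=b\mid g,h,v_{\le i},u_{>i}].$$
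Fix $i\ge1$, $b$ and $Z_i=(g,h,v_{<i},u_{>i})$. Take $f_1(u_i)=G_{i-1}$ and $f_2(v_i)=H_i$. Then $\bar f_1(v_i)=G_i$ and $\bar f_2(u_i)=H_{i-1}$.

Given $Z_i$, the variables $u_{<i}$, $v_{>i}$ and $(u_i,v_i)$ are independent. Hence, with $i$ uniform,
$$p=\mathbb E_{i,Z_i}\sum_b\mathbb E_\kappa f_1f_2,\qquad p'=\mathbb E_{i,Z_i}\sum_b\mathbb E_{\kappa'}f_1f_2.$$
Condition the base law on a collision, let $b$ be the common bucket, and define
$$Y=\frac12\ln\frac{G_{i-1}H_i}{G_iH_{i-1}}.$$
Sum Lemma C.1 over $b$, average over $i$ and $Z_i$, and divide by $p$. This gives $\mathcal E\ge0$ and (3).

On a collision, $G_0=H_n=1$. The sum over $i$ therefore telescopes:
$$n\,\mathbb EY=\tfrac12\mathbb E\big[\ln(1/H_0)+\ln(1/G_n)\mid\text{collision}\big].$$
Here $H_0=\Pr[\text{collision}\mid g,h,u]$, so $\mathbb E[1/H_0\mid\text{collision}]\le1/p$. The same holds for $G_n$. Jensen's inequality gives $n\,\mathbb EY\le\ln(1/p)$. ∎

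### C.3 Proof of Theorem 3.3

We may assume $\epsilon,p_1>0$. By decreasing $c$, we may also assume that $T$ is large.

**The hard distribution** Let $J=\lfloor\frac12\log_2T\rfloor$, $N=2^JJ^3\le T$ and $\delta=2J^{-3}$. On $\Gamma=\mathbb Z_N$, let $U_j$ be uniform on $\{1,\dots,2^j\}$, and put $\kappa=\frac1J\sum_{j=1}^JU_j$. For an integer $0\le k\le J$, obtain $\kappa_k$ by reflecting the components with $j\le J-k$ through $t\mapsto-t$.

**Lemma C.2.** For an absolute constant $C_0\ge1$, at every character,
$$|\hat\kappa-\hat\kappa_0|\le\frac{C_0}J,\qquad|\hat\kappa-\hat\kappa_k|\le\frac{C_0}k(1-|\hat\kappa|)\quad\text{for }\sqrt J\le k\le J.$$

**Proof** It suffices to consider $t\mapsto e^{\iota\omega t}$ with $2\pi/N\le\omega\le\pi$. Put $s_j=2^j\omega$. Then
$$|\hat U_j|=\frac{|\sin(s_j/2)|}{2^j\sin(\omega/2)}\le\min\{\pi/s_j,\ |\cos(s_j/4)|\},\qquad|\mathrm{Im}\,\hat U_j|\le s_j.$$
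Summing geometric series and using the triangle inequality, we get
$$J|\hat\kappa-\hat\kappa_k|\le C\min\{1,s_{J-k}\},\qquad J(1-|\hat\kappa|)\ge c\sum_{j=1}^J\min\{1,s_j^2\}.$$
The first claim follows. If $s_{J-k}\ge2^{-k/2}$, at least $k/2$ terms of the last sum equal 1, which gives the second claim. Otherwise, use $s_J\ge J^{-3}\ge k^{-6}$. The ratio of the two left sides is then at most $C2^{-k/2}k^{12}=O(1/k)$. ∎

Represent $u,v$ in $\{0,\dots,N-1\}$. In each coordinate put $x=v$. Put $q=u$ if $u<N-2^J$, and $q=0$ otherwise. Under an unreflected component, $q\le x$ always holds. Under a reflected component, $q>x$ whenever $2^J\le u<N-2^J$, which has probability $1-\delta$.

Let $p\ge p_1$ be the collision probability under $\kappa^{\otimes K}$.

**The induction** Let $\lambda=\ln J-5-4AC_0>0$. We prove by induction on $K$ that every such hash has
$$p\le e^{-\lambda\epsilon K}.\tag{7}$$
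This implies the theorem, and it is trivial for $K=0$. Suppose it holds for $K-1$ and fails for $K$. Define
$$\epsilon'=1-p_2/p\ge\epsilon,\qquad W=\epsilon'+e^{\lambda\epsilon}-1,\qquad D_k=D(\kappa_k).$$

Fix one coordinate to a contained pair. This leaves an ALSH in dimension $K-1$ with the same $p_1,p_2$. Its base collision probability lies between $p_1$ and $e^{-\lambda\epsilon(K-1)}<pe^{\lambda\epsilon}=p_2+pW$. If the coordinate is instead fixed to a violated pair, the collision probability is at most $p_2$.

Under $\kappa_k$, the coordinate is violated except with probability at most $k/J+\delta$. Therefore
$$D_k\ge\epsilon'-(k/J+\delta)W.\tag{8}$$
Alternatively, cancelling the components common to $\kappa$ and $\kappa_k$ gives
$$D_k\ge(1-k/J)\,\frac{p_1-p_2}p-\delta W.\tag{9}$$
Since (7) fails, Proposition 3.2 gives $\mathbb EY<\lambda\epsilon$. We contradict this in two cases.

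**Case $\epsilon\ge1/4$** Here $W\le e^\lambda\le J$, so (8) gives $D_0\ge\epsilon-2J^{-2}$. Integrate (3) over $\tau\in[1,\ln J]$, with $\sigma=0$ and $\beta=C_0/J$. By (4),
$$\mathbb EY\ge(\ln J-1)(\epsilon-2J^{-2})-AC_0\ge\lambda\epsilon.$$

**Case $\epsilon<1/4$** By convexity, $e^{\lambda\epsilon}-1\le4\epsilon J^{1/4}$, so $W\le5\epsilon'J^{1/4}$. Let $L=\ln(J/(2AC_0))$. For $\tau\in[1,L]$, choose
$$k(\tau)=\lceil Je^{(\tau-L)/2}\rceil\in[\sqrt J,J].$$
Then $\int_1^LAC_0e^\tau/k(\tau)\,d\tau\le1$ and $\int_1^Lk(\tau)/J\,d\tau\le3$. Apply (3) with $\sigma=C_0/k(\tau)$ and $\beta=0$. By (4),
$$\mathbb EY\ge\int_1^LD_{k(\tau)}\,d\tau.$$

For $\tau\le L/3$, we have $k(\tau)/J+\delta=O(J^{-1/3})$. So (8) gives $D_{k(\tau)}\ge\epsilon'(1-O(J^{-1/12}))$.

For $\tau>L/3$, use $\frac{p_1-p_2}p=\epsilon-\frac\epsilon{1-\epsilon}(\epsilon'-\epsilon)$ in (9). This gives
$$D_{k(\tau)}\ge\epsilon-\tfrac13(\epsilon'-\epsilon)-\epsilon\,k(\tau)/J-O(\epsilon'J^{-2}).$$
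For large $J$, the two $O(\cdot)$ terms integrate to at most $\epsilon'$ in total. Hence
$$\mathbb EY\ge(L-5)\epsilon+(L/9-2)(\epsilon'-\epsilon)\ge\lambda\epsilon.\qquad∎$$

### C.4 Proof of Theorem 3.4

To obtain the factor $1-r/R$, we show that the collision probability is almost affine in the number of violated coordinates.

**Lemma C.3.** For a random hash pair on $\mathbb Z_3^B$, let $P_j$ be the collision probability of a uniform pair $(u,v)$ that agrees in exactly $j$ positions.

**(a)** If $j<B$ and $P_j>0$, then $P_{j+1}\ge P_j\big(1-C\ln(1/P_j)/(B-j)\big)$.

**(b)** Let $m\ge3$ be an integer and $16/B\le\eta\le1/m$. Suppose all $P_j\le p$, where $p\ge e^{-\eta B}$. Then, for $0\le j\le m$,
$$P_j=(1-j/m)P_0+(j/m)P_m+O_m\big(p\,\eta^2\ln^4(1/\eta)\big).$$

**Proof of (a)** Absorb the $j$ agreeing positions and their values into the randomness of the hash. Apply Proposition 3.2 to the other positions, with $\kappa$ uniform on $\{\pm1\}$ and $\kappa'$ the point mass at 0. Their nontrivial Fourier coefficients are $-1/2$ and $1$, so $\sigma=3$ and $\beta=0$ are admissible. Integrating (3) over $[1,2]$ and using (4) gives $D(\kappa')\le C\,\mathbb EY$.

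**Proof of (b)** Let $n=\lceil1/\eta\rceil\le B/8$. Partition the positions at random into $S,S_1,S_2$, with $|S|=n$ and the other two sizes as equal as possible. Both are at least $B/4$. Outside $S$, draw independent uniform disagreeing pairs.

Put $Z=(g,h,S,S_1,S_2,u_{S_1},v_{S_2})$. For each bucket $b$, let
$$f_1(u_S)=\Pr[g(u)=b\mid Z,u_S],\qquad f_2(v_S)=\Pr[h(v)=b\mid Z,v_S].$$
Let $\mu_j$ be uniform on the vectors in $\mathbb Z_3^S$ with exactly $j$ zeros. Then $P_j=\mathbb E_Z\sum_b\mathbb E_{\mu_j}f_1f_2$ for $j\le n$.

Form $\Pi_\tau$ as in (6), with $\kappa=\frac1{m+1}\sum_{j=0}^m\mu_j$ and $e^\tau=n^{m+2}$. Define
$$\tilde P_j=\mathbb E_Z\sum_b\mathbb E_{\mu_j}\Pi_\tau\in[0,P_j].$$

*Truncation loses little.* Let $j\le m$. On the support of $\mu_j$, wherever $f_1f_2>0$,
$$f_1f_2-\Pi_\tau\le f_1f_2\mathbf 1_{y>\tau}\le e^{-\tau}f_1f_2\left(\frac{f_1(u_S)}{\bar f_1(v_S)}+\frac{f_2(v_S)}{\bar f_2(u_S)}\right).$$
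We bound the contribution of the first ratio. The second is symmetric.

Let $V\subseteq S$ be the agreement set, and $U=(S\setminus V)\cup S_2$. Condition on $g,h,V,U,v$ and on $u$ outside $U$. Now $u_U$ is uniform on a Boolean cube, and collision is a subset $\mathcal A$ of that cube, of some density $\alpha$. The set $S\setminus V$ is an independent uniform $(n-j)$-subset of $U$. It contains a given set $I$ with probability at most $\zeta^{|I|}$, where $\zeta=4n/B\le1/2$. For the bucket $b=h(v)$,
$$f_1(u_S)=\mathbb E[\mathbf 1_{\mathcal A}\mid u_{S\setminus V}],\qquad\bar f_1(v_S)\ge\frac{\alpha}{(m+1)n^m}.$$

Hypercontractivity on the uniform cube [15, Chapter 9] states that $\sum_I\zeta^{|I|}\hat f(I)^2\le\|f\|_{1+\zeta}^2$. For $\alpha>0$, the conditional mean of $\mathbf 1_{\mathcal A}f_1/\alpha$ is therefore at most
$$\alpha^{-1}\sum_I\zeta^{|I|}\widehat{\mathbf 1_{\mathcal A}}(I)^2\le\alpha^{2/(1+\zeta)-1}\le\alpha^{1-2\zeta}.$$
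The case $\alpha=0$ contributes nothing. Since $\mathbb E\alpha=P_j\le p$, Jensen's inequality bounds the average by $p^{1-2\zeta}\le e^{8n\eta}p\le e^{16}p$. Thus
$$P_j-\tilde P_j=O_m(p/n^2)\qquad(j\le m).\tag{10}$$

*The truncated probabilities are almost affine.* With $\Delta$ the forward difference, consider
$$Q(\theta)=\sum_{j=0}^n\binom nj\theta^j(1-\theta)^{n-j}\tilde P_j=\sum_{k=0}^n\binom nk\theta^k\Delta^k\tilde P_0.$$
On $[0,1]$ we have $0\le Q\le p$.

For complex $\theta$, $Q(\theta)$ integrates $\Pi_\tau$ against the product measure with masses $\theta,\frac{1-\theta}2,\frac{1-\theta}2$ at $0,1,-1$. The Fourier coefficients of this measure are powers of $z=(3\theta-1)/2$. So, for $|z|\le1$, equation (6) and Cauchy–Schwarz give
$$|Q|\le Ae^\tau\,\mathbb E_Z\sum_b\mathbb E_\kappa f_1f_2\le An^{m+2}p.$$
By Cauchy's estimates, truncating $Q$ as a series in $z$ at a suitable degree $M=O_m(\ln n)$, $M\ge3$, changes it by at most $p$ on $|z|\le3/4$. The truncated polynomial is bounded by $2p$ for $z\in[-1/2,1/2]$.

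Bernstein's growth lemma [16, Chapter 4] says that a polynomial of degree $M$ bounded by 1 on $[-1,1]$ is bounded by $\max_\pm|w\pm\sqrt{w^2-1}|^M$ at complex $w$. Taking $w=2z$, we get $|Q(\theta)|=O(p)$ for $|\theta|\le M^{-2}$.

Cauchy's estimates now give $|\Delta^k\tilde P_0|=O_m(p(M^2/n)^k)$ for $k\le m$. By Newton's formula,
$$\tilde P_j=\tilde P_0+j\Delta\tilde P_0+O_m(pM^4/n^2)\qquad(j\le m).$$
Together with (10), this proves (b). ∎

**Proof of the theorem** By Appendix C.1, it suffices to prove $\gamma\le(1-r/R)/\Lambda$ for each of
$$\Lambda_1=\ln(c\ln\lfloor T/R\rfloor)\quad\text{(when defined and positive)},\qquad\Lambda_2=c/\lceil R/T\rceil.$$
Take a sequence as in (2), and put $\eta=\ln(1/p_1)/K\to0$. By concatenation, we may also assume $\eta K\to\infty$.

Fix $a\in(0,1/3)$ and an integer $m\ge\max\{3,R/T\}$. Reserve $B=\lfloor aK\rfloor$ blocks of three coordinates, leaving $K'=K-3B$ coordinates. A block of *height* $s$ encodes $u,v\in\mathbb Z_3$ as $q=se_u$ and $x=s(\mathbf 1-e_v)$, where $e_u$ is a standard basis vector. Its hinge distance is $s\mathbf 1_{u=v}$. Give the reserved blocks height $R/m$.

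Any pair $(q,x)$ on the other $K'$ coordinates now defines probabilities $P_j$ as in Lemma C.3. If that pair is contained, then $P_j\ge p_1$ for $j\le mr/R$, and $P_j\le p_2$ for $j\ge m$. Whenever $P_j\ge p_1$, at most $m$ applications of part (a) give $p_2\ge P_m\ge(1-O(\eta))P_j$. Thus $P_j\le(1+o(1))p_1$ for all $j$.

We next choose a contained pair with
$$1-\frac{p_2}{P_0}\le\frac{\ln(1/p_1)}{\Lambda K'}.\tag{11}$$
As a function of $(q,x)$, $P_0$ is the collision probability of an $(r,R,p_1,p_2)$-ALSH on $[0,T]^{K'}$.

- For $\Lambda_1$, minimize $P_0$ over contained pairs in the grid of spacing $R$. Apply Theorem 3.3 with this minimum in the role of $p_1$.
- For $\Lambda_2$, fill the $K'$ coordinates with $\lfloor K'/3\rfloor$ blocks of height $T$, padded with zeros. A pair with $\lceil R/T\rceil$ agreeing blocks is far. That many applications of part (a) give (11) for the mean of $P_0$ over pairs with no agreeing block. Choose a pair whose value is at most this mean.

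Fix the chosen pair. Apply part (b) with $p=2p_1$, with $\eta K/B$ in place of $\eta$, and with $j=\lfloor mr/R\rfloor$. Using (11),
$$p_1-p_2\le(1-j/m)(P_0-p_2)+o(\eta p_1)\le\left(\frac{1-j/m}{(1-3a)\Lambda}+o(1)\right)\eta p_1.$$
Since $K(1-\rho)\le\ln(p_1/p_2)/\eta$, we obtain
$$\limsup_{K\to\infty} K(1-\rho)\le\frac{1-j/m}{(1-3a)\Lambda}.$$
Let $a\to0$ and $m\to\infty$. ∎

### C.5 Proof of Theorem 3.5

Suppose $|\hat\kappa-\hat\kappa'|\le\sigma(1-|\hat\kappa|)$. For $a_i\in[0,1]$,
$$\sum_i(1-a_i)\prod_{j\ne i}a_j\le1-\prod_ja_j.$$
So $\kappa^{\otimes K}$ and its modification in one random coordinate satisfy the same Fourier condition with $\sigma/K$. Apply (5) to the $\pm1$-valued maps $g,h$, and average over the hash. This gives $2(p-p')\le\frac\sigma K(1-|2p-1|)$. Since $\min\{p,1-p\}\le p\log_2(1/p)$,
$$D(\kappa')\le\frac\sigma K\log_2(1/p).\tag{12}$$

By increasing $p_2$, replace $\epsilon$ with $\min\{\epsilon,1/J\}$. We repeat the induction for (7) over one-bit hashes, now with $\lambda=c_1J$ for a small constant $c_1\le1/6$. The derivations of (8) and (9) hold for every $\lambda\ge0$.

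Suppose (7) first fails at $K$, and take $k=\lfloor J/3\rfloor$. If $c_1$ is small enough, Lemma C.2 and (12) give $D_k\le\epsilon/8$. Also $W\le\epsilon'+2\lambda\epsilon$, so (8) gives $D_k\ge\epsilon'/2-\lambda\epsilon$. For large $J$, it follows that $\epsilon'\le3\lambda\epsilon\le1/2$.

Therefore $(p_1-p_2)/p\ge\epsilon/2$, and (9) gives
$$D_k\ge\epsilon/3-5\delta\lambda\epsilon>\epsilon/8.$$
This is a contradiction. In terms of the original $\epsilon$, we have proved $\ln(1/p_1)\ge c_1K\min\{1,\epsilon J\}$.

Finally, restrict a hash on $[0,T]^K$ to the grid of spacing $R$, and put $\epsilon=1-p_2/p_1$. If $p_1=e^{-o(K)}$, then $\epsilon J<1$ for large $K$. Hence
$$K(1-\rho)\le\frac{2\epsilon K}{\ln(1/p_1)}\le\frac2{c_1J}=O\Big(\frac1{\ln(T/R)}\Big).$$
Appendix C.1 gives the matching construction. ∎
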